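# The Highest Posterior Model under Diffuse Slabs: Orthogonal Theory for Bounded Designs with Stable Random Submodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study highest posterior model selection with $K$ predictors and a deterministic design. The error variance is known, and the coefficients are drawn from a spike and slab prior with fixed inclusion probability $w$. For every design, we bound the total risk above and below in terms of the number of small singular values of a random set of columns. Our main result assumes standardized columns, a bounded operator norm, bounded variance inflation in a random model somewhat denser than the truth, and a hypervariance $\gamma=K^{\theta+o(1)}$ with $0<\theta<2$. The highest posterior model and the median model then agree, up to a negligible number of predictors, with the thresholding rule of an orthogonal design at an effective sample size. It follows that the highest posterior model asymptotically minimizes total risk, and that on average it omits about $\log\gamma$ predictors for each one it wrongly includes. No restricted eigenvalue condition is needed, and $K$ may exceed $n$. For incoherent tight frames with $n/K\to\delta$, the design conditions hold for all $w<\delta$. For $w>\delta$, every procedure misclassifies a fixed fraction of the predictors.

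## 1. INTRODUCTION

A common way to select variables is to report the model with the highest posterior probability. Ishwaran and Rao (2008) examined this rule for orthogonal designs with a fixed number of predictors. They showed that it is total risk consistent but prone to underfitting. Under an independence prior the posterior factorizes, so the rule thresholds one statistic per predictor and coincides with the median model of Barbieri and Berger (2004). Their simulations led them to suggest that the theory might hold approximately under correlation.

Correlation destroys the factorization, and the two models can then differ (Barbieri, Berger, George, and Ročková, 2021). The difficulty is greatest when a positive fraction of the predictors is active and $K>n$. The highest posterior model then solves a combinatorial problem in which many candidate models are singular.

We show that the orthogonal theory nevertheless holds, with exact constants, when the prior is correctly specified and the slab is diffuse. The main requirement on the design concerns only *randomly chosen* submodels. We prove the following.

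1. For every design, total risk consistency as the slab widens has a sharp threshold in $w$. It is the density at which random sets of columns cease to be stably independent (Theorem 1).
2. Under conditions (A1)–(A3) of Section 4, the highest posterior model and the median model both reduce to the orthogonal thresholding rule (Theorem 2). This gives their false positive and false negative counts to first order (Theorem 3).
3. Incoherent tight frames satisfy the design conditions for every $w$ below $\lim n/K$, and no design can do better (Theorem 4).

### 1.1. Relation to Earlier Work

Reduction of a posterior to scalar problems is called *decoupling* (Guo and Verdú, 2005). Tulino, Caire, Verdú, and Shamai (2013) derived it for spike and slab support recovery by the nonrigorous replica method. Replica predictions have been proved for Gaussian designs (Reeves and Pfister, 2019; Barbier, Macris, Dia, and Krzakala, 2020) and for rotationally invariant designs with a narrow spectrum (Li, Fan, Sen, and Wu, 2024). These results allow a fixed hypervariance, but they depend on the randomness of the design and do not describe the posterior mode. Dudeja, Sen, and Lu (2024) treat nearly deterministic designs with convex penalties.

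For deterministic designs, Bayesian selection theory usually assumes compatibility or restricted eigenvalue conditions (Castillo, Schmidt-Hieber, and van der Vaart, 2015; Yang, Wainwright, and Jordan, 2016). Candès and Plan (2009) use random supports instead, of size at most of order $K/\log K$. Wu and Verdú (2012) identified the threshold $n/K=w$ for stable estimation. Theorem 1 is a noisy counterpart of the dimension argument of Tropp (2010) for generic sparse signals.

Ji and Jin (2012) and Jin, Zhang, and Zhang (2014) found risk exponents for rare signals and sparse Gram matrices; see also Ke and Wang (2022). We borrow their idea of splitting a model into components of a graph of strong correlations. Our main tool for dispensing with restricted eigenvalues is the theorem of Park and Pham (2024).

Section 2 sets out the hierarchy, and Sections 3–5 state the results. Proofs are in the appendixes.

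## 2. THE HIERARCHY AND THE ORTHOGONAL RULE

Let $X$ be an $n\times K$ matrix with columns $x_k$, and let $G=X'X$. We write $X_\alpha$ for a set of columns and $G_\alpha$ for a principal submatrix. A *random $w$-set* contains each index independently with probability $w$. The true model $\alpha_0$ is a random $w$-set, with $0<w<1$, and

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I),\qquad \beta_{\alpha_0}\sim N(0,\gamma I),\qquad \beta_{\alpha_0^c}=0. \tag{1}$$

With columns of unit length, the nonscaled hierarchy of Ishwaran and Rao corresponds to $\gamma$ of order $n$.

Put $\Sigma_\alpha=I+\gamma X_\alpha X_\alpha'$ and $\lambda=\log\{(1-w)/w\}$. A highest posterior model $\hat\alpha$ minimizes

$$\operatorname{cost}(\alpha)=Y'\Sigma_\alpha^{-1}Y+\log\det\Sigma_\alpha+2\lambda|\alpha|. \tag{2}$$

Let $\pi_k=P(k\in\alpha_0\mid Y)$ and $\hat\alpha_u=\{k:\pi_k>u\}$. The *total risk* of a selector $\tilde\alpha$ is $R(\tilde\alpha)=E|\tilde\alpha\triangle\alpha_0|$, with expectation under (1). It is minimized by the median model $\hat\alpha_{1/2}$.

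Define

$$\tau_k=x_k'\Sigma_{\alpha_0\setminus k}^{-1}x_k,\qquad \xi_k=\tau_k^{-1/2}\,x_k'\Sigma_{\alpha_0\setminus k}^{-1}Y .$$

Given $\alpha_0\setminus k$, the statistic $\xi_k$ is sufficient for deciding whether $k\in\alpha_0$. It is $N(0,1+\gamma\tau_k)$ if so and $N(0,1)$ otherwise. Put $p_k=P(k\in\alpha_0\mid Y,\alpha_0\setminus k)$ and $\alpha_u^*=\{k:p_k>u\}$. Then

$$\alpha^*_{1/2}=\{k:\xi_k^2>c^*(\gamma\tau_k,w)\},\qquad c^*(g,w)=\frac{1+g}{g}\Big[\log(1+g)+2\log\frac{1-w}{w}\Big]. \tag{3}$$

For an orthonormal design $\tau_k=1$, and (3) is the highest posterior model. In general, (3) is the orthogonal rule at effective sample size $n\tau_k$. It is an oracle rule, because its decision about each predictor uses the true status of all the others.

## 3. TOTAL RISK FOR AN ARBITRARY DESIGN

Let $D(w,\kappa)$ be the expected number of eigenvalues of $G_\alpha$ below $\kappa$ when $\alpha$ is a random $w$-set.

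**THEOREM 1.** *Let $X$ be any matrix. Let $\gamma>0$, $M\ge4$ and $w<w_1<1$, and put $p=(w_1-w)/(1-w)$. Under (1),*

$$\frac{1-w}{2}\,D(w,1/\gamma)\le R(\hat\alpha_{1/2})\le R(\hat\alpha)\le\frac6p\,D(w_1,M/\gamma)+\frac{3K}{\sqrt{w(1-w)}}\Big(\frac4M\Big)^{p/24}.$$

For a sequence of designs, let $w_c$ be the supremum of those $w\in[0,1]$ for which $\lim_{\kappa\to0}\limsup_K D(w,\kappa)/K=0$.

If $w<w_c$, the upper bound gives $\lim_{\gamma\to\infty}\limsup_K R(\hat\alpha)/K=0$. If $w>w_c$, the lower bound keeps $\limsup_K R(\tilde\alpha)/K$ away from zero, uniformly over selectors and over $\gamma$. Thus, except possibly at $w=w_c$, the highest posterior model is consistent in this sense whenever any procedure is.

## 4. DECOUPLING AND UNDERFITTING

We now let $K\to\infty$ with $w$ fixed. The *variance inflation factors* of a model $\alpha$ are the diagonal entries of $G_\alpha^{-1}$, taken to be infinite if $G_\alpha$ is singular. We assume the following, for constants $L$, $v$, $w_2$ and $\theta$.

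- **(A1)** The columns of $X$ have unit length, and $\|G\|\le L$.
- **(A2)** For some $w_2\in(w,1)$ and all large $K$, all variance inflation factors of a random $w_2$-set are at most $v$ with probability at least $1-K^{-2}$.
- **(A3)** $\log\gamma/\log K\to\theta\in(0,2)$.

Conditions (A1) and (A2) hold for any standardized design whose Gram matrix has eigenvalues bounded away from zero and infinity, whatever its pattern of correlations. They also allow $K>n$ and small sets of linearly dependent columns (Section 5). Condition (A3) covers the nonscaled hierarchy with $K$ proportional to $n$.

**THEOREM 2.** *Assume (1) and (A1)–(A3), and fix $u\in(0,1)$. There is $c>0$ such that, for all large $K$,*

$$E|\hat\alpha\triangle\alpha^*_{1/2}|\le K\gamma^{-1/2-c}\qquad\text{and}\qquad E|\hat\alpha_u\triangle\alpha_u^*|\le K\gamma^{-1/2-c}.$$

These discrepancies are negligible compared with either kind of selection error, as the next result shows.

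**THEOREM 3.** *Assume (1) and (A1)–(A3), and let $A_K=\sum_kE\tau_k^{-1/2}$. Then $A_K$ is of order $K$, and*

$$E|\alpha_0\setminus\hat\alpha|\sim wA_K\sqrt{\frac{2\log\gamma}{\pi\gamma}},\qquad E|\hat\alpha\setminus\alpha_0|\sim wA_K\sqrt{\frac{2}{\pi\gamma\log\gamma}}.$$

*The same formulas hold for the median model. In particular, $R(\hat\alpha)/R(\hat\alpha_{1/2})\to1$.*

The design enters only through $A_K$. The ratio of expected false negatives to expected false positives is asymptotically $\log\gamma$ for every design covered by the theorem. The underfitting described by Ishwaran and Rao therefore persists under correlation, and its relative size does not depend on the correlations.

## 5. DETERMINISTIC DESIGNS WITH MORE PREDICTORS THAN OBSERVATIONS

**THEOREM 4.** *Suppose that $X$ has unit columns, $XX'=(K/n)I$, $n/K\to\delta\in(0,1)$, and $\max_{j\ne k}|x_j'x_k|\le K^{-b}$ for some fixed $b>0$.*

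*(i) If $w<\delta$, then (A1) and (A2) hold. Under (1) and (A3),*

$$R(\hat\alpha)\sim wK\sqrt{\frac{\delta(1-w)}{\delta-w}\cdot\frac{2\log\gamma}{\pi\gamma}}.$$

*(ii) If $w>\delta$, then under (1) every selector has $\liminf R/K\ge(1-w)(w-\delta)/2$, whatever $\gamma$ is.*

Part (ii) uses only the dimensions of $X$. In part (i), the effective sample size is asymptotically $(n-wK)/(1-w)$.

As an example, join the identity matrix to a normalized Sylvester–Hadamard matrix of order $n=4^j$. This design has $2\sqrt n$ linearly dependent columns, so restricted eigenvalue conditions fail at that model size. Theorem 4 applies to true models of any size $(1-\epsilon)n$.

The limiting spectra of random subframes have been studied by Haikin, Zamir, and Gavish (2017), Magsino, Mixon, and Parshall (2021), and Kunisky (2023). We need control of every column simultaneously, which Appendix B provides.

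## 6. DISCUSSION

Under (A1)–(A3), knowing the status of all other predictors is asymptotically of no help in classifying a given one. The highest posterior model attains this oracle performance even though many of the models it compares may be singular.

The results have limits. Risks are averaged over the prior, which must be correctly specified, and the error variance is known. We have not proved decoupling at a fixed hypervariance, as arises under rescaling; only the bounds of Theorem 1 apply there. The exponent $c$ produced by our proof is small. Finally, the theorems concern the exact posterior mode and give no efficient way to compute it.

## APPENDIX A: Proofs

From now on $\alpha$ denotes the true model. For a set $F$ of indices, write $N=F\setminus\alpha$ and $B=F\cap\alpha$, and define the *gain*

$$g(F)=\operatorname{cost}(\alpha)-\operatorname{cost}(\alpha\triangle F),\qquad g_k=g(\{k\}).$$

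The error set $\hat F=\hat\alpha\triangle\alpha$ maximizes $g$, so $g(\hat F)\ge0$. Let $\alpha_1$ be the union of $\alpha$ and an independent random $p$-set, so that $\alpha_1$ is a random $w_1$-set.

### A.1. Arbitrary Designs

Let $d(A)$ count the eigenvalues of $G_A$ below $M/\gamma$. By interlacing, $d$ increases with $A$. Put $\bar d=E[d(\alpha_1)\mid\alpha]$.

**LEMMA 1.** *For every $F$,*

$$E[e^{g(F)/4}\mid\alpha]\le e^{|\lambda||F|/2}(4/M)^{(p|F|/3-\bar d)/4}.$$

**Proof.** Let $\rho_i$ be the eigenvalues of $\Sigma_\alpha^{-1}\Sigma_{\alpha\triangle F}$. The Hellinger affinity of two normal laws gives

$$E[e^{g(F)/4}\mid\alpha]=e^{-\lambda(|N|-|B|)/2}\prod_i\Big(\frac{2\sqrt{\rho_i}}{1+\rho_i}\Big)^{1/2}.$$

Each factor is at most 1, and is at most $(4/M)^{1/4}$ if $\rho_i\notin(1/M,M)$.

Take $A\subset N$. The left singular vectors of $X_{\alpha\cup A}$ with squared singular value at least $M/\gamma$ span a space of dimension $|\alpha|+|A|-d(\alpha\cup A)$. Imposing $X_\alpha'y=0$ leaves at least $|A|-d(\alpha\cup A)$ dimensions, on which $y'\Sigma_{\alpha\triangle F}y\ge My'\Sigma_\alpha y$. Averaging over $A=N\cap\alpha_1$ shows that at least $p|N|-\bar d$ of the $\rho_i$ are $M$ or more.

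Starting instead from $X_\alpha$ and imposing $X_{\alpha\triangle F}'y=0$, we find at least $|B|-|N|-\bar d$ that are $1/M$ or less. Finally, $\max(p|N|,|B|-|N|)\ge p|F|/3$. ∎

**Proof of Theorem 1.** Let $\epsilon=e^{|\lambda|/2}(4/M)^{p/24}$. By Lemma 1, $P(\hat F=F\mid\alpha)\le\epsilon^{|F|}$ whenever $|F|\ge6\bar d/p$. Hence $Z=|\hat F|\,1\{|\hat F|\ge6\bar d/p\}$ satisfies $E[e^Z\mid\alpha]\le(1+e\epsilon)^K$. Jensen's inequality gives $EZ\le e\epsilon K$. The upper bound follows because $E\bar d=D(w_1,M/\gamma)$.

For the lower bound, reveal $\alpha\setminus k$ when classifying $k$. The $N(0,1+\gamma\tau_k)$ density is at least $(1+\gamma\tau_k)^{-1}$ times the standard normal density. So the error probability is at least $w(1-w)E(1+\gamma\tau_k)^{-1}$. For $k\in\alpha$, the number $(1+\gamma\tau_k)^{-1}$ is the $k$th diagonal entry of $(I+\gamma G_\alpha)^{-1}$. Summing over $k$,

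$$R(\hat\alpha_{1/2})\ge(1-w)E\operatorname{tr}(I+\gamma G_\alpha)^{-1}\ge(1-w)D(w,1/\gamma)/2.\qquad∎$$

### A.2. Conventions and Tools

Assume (A1)–(A3). Let $\lambda$ in (2) now be any fixed real number, and let $\hat F$ maximize the corresponding gain. Fix $w_1\in(w,w_2)$, and extend $\alpha_1$ to a random $w_2$-set $\alpha_2$. Put

$$\ell=\log\gamma,\qquad r=K\gamma^{-1/2},\qquad \eta=\gamma^{-a},$$

where the small constant $a>0$ is chosen last. The constants $c$ and $C$ do not depend on $a$, and $\Lambda$ denotes a fixed power of $\log K$. All three may change from line to line. Throughout, $K$ is large.

We use three published results. In each, $\Omega$ is a random $\rho$-subset of at most $K$ indices.

- **(T1)** (Park and Pham, 2024.) Suppose an increasing family contains $\Omega$ with probability below $1/2$, and let $q\le\rho/(C\log K)$. Then there is a family $\mathcal G$ with $\sum_{A\in\mathcal G}q^{|A|}\le1/2$ such that every member of the first family contains a member of $\mathcal G$.
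- **(T2)** (Matrix Bernstein inequality; Tropp, 2012.) If $\sum_k y_ky_k'\preceq I$ and $\|y_k\|^2\le b$, then with probability at least $1-K^{-2}$,
$$\Big\|\sum_k(1\{k\in\Omega\}-\rho)y_ky_k'\Big\|\le C\big(\sqrt{\rho b\log K}+b\log K\big).$$
- **(T3)** (Tropp, 2008.) For a symmetric matrix $H$ with zero diagonal,
$$E\|H_\Omega\|\le C\Big(\max_{j,k}|H_{jk}|\log K+\sqrt{\rho\log K}\,\max_k\|He_k\|+\rho\|H\|\Big).$$

**A formula for the gain.** Let $Q=G+I/\gamma$ and $\|\Delta\|_Q^2=\Delta'Q\Delta$. In blocks indexed by $\alpha$ and $\alpha^c$, put

$$V=Q_\alpha^{-1},\qquad U=VQ_{\alpha,\alpha^c},\qquad S=Q_{\alpha^c}-Q_{\alpha^c,\alpha}U,$$

$$T=\begin{pmatrix}-V&U\\U'&S\end{pmatrix},\qquad W=\begin{pmatrix}V&0\\0&S\end{pmatrix}.$$

Changing the signs of the rows in $\alpha$ turns $T_F$ into a matrix with symmetric part $W_F$. Thus $T_F$ is invertible, and

$$\|W_F^{1/2}T_F^{-1}W_F^{1/2}\|\le1. \tag{A.1}$$

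To $z\in\mathbb R^K$ associate $\Delta=(Vz_\alpha-Uz_{\alpha^c},\,z_{\alpha^c})$. Direct multiplication gives

$$(Q\Delta)_\alpha=z_\alpha,\qquad Tz=(-\Delta_\alpha,\,(Q\Delta)_{\alpha^c}),\qquad \|\Delta\|_Q^2=z'Wz. \tag{A.2}$$

Let $t_\alpha=VX_\alpha'Y$ be the ridge estimate in the true model, and let $t_{\alpha^c}=X_{\alpha^c}'(Y-X_\alpha t_\alpha)$. Take $z=T_F^{-1}t_F$, extended by zero, and put $e(F)=z'Wz$. By (A.2), adding $\Delta$ to the ridge estimate solves the ridge equations of the model $\alpha\triangle F$. Also, $|\det T_F|=\det Q_{\alpha\triangle F}/\det Q_\alpha$. Therefore

$$g(F)=t_F'T_F^{-1}t_F-\log|\det T_F|-(|N|-|B|)(\ell+2\lambda). \tag{A.3}$$

With $\chi_N=t_N'S_N^{-1}t_N$, the first term satisfies

$$t_F'T_F^{-1}t_F=2z_N't_N-e(F)\le2\sqrt{\chi_N\,e(F)}-e(F)\le\chi_N. \tag{A.4}$$

Given $\alpha$, the vector $t$ is centered normal. Its covariance has diagonal blocks $\gamma I-V$ and $S-I/\gamma$, and off-diagonal block $U$. In particular, $\chi_N$ is stochastically smaller than a $\chi^2_{|N|}$ variable.

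### A.3. Typical True Models

We first show that, with $\kappa=c/\log K$ for a small $c$, the event

$$\mathcal E=\{\text{the variance inflation factors of }\alpha_2\text{ are at most }v,\ \text{and }G_{\alpha_1}\succeq\kappa I\}$$

has probability at least $1-2K^{-2}$.

Condition on an $\alpha_2$ with the first property, and put $A=G_{\alpha_2}^{-1}$. The set $\Omega=\alpha_2\setminus\alpha_1$ is a random $\rho$-subset of $\alpha_2$, with $\rho=1-w_1/w_2$. Apply (T2) to $y_k=(A+I/\kappa)^{-1/2}A^{1/2}e_k$, for which $\|y_k\|^2\le v\kappa$. The deviation is at most $\rho/2$ with probability at least $1-K^{-2}$, and then

$$\sum_{k\in\Omega}A^{1/2}e_ke_k'A^{1/2}\succeq(\rho/2)(A-I/\kappa).$$

Testing against $A^{-1/2}x$, with $x$ supported on $\alpha_1$, gives $\kappa\|x\|^2\le x'Gx$.

Adding arbitrary columns to $\alpha$ may create near singularities. The next lemma confines them to few coordinates.

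**LEMMA 2.** *With probability $1-O(1/K)$, every $N\subset\alpha^c$ is contained in a set $\Gamma(N)$ of size at most $\Lambda|N|$ such that*

$$\|\Delta_{\Gamma(N)^c}\|\le\Lambda\|\Delta\|_Q\quad\text{for all }\Delta\text{ supported on }\alpha\cup N.$$

**Proof.** Condition on $\alpha_1$ with $G_{\alpha_1}\succeq\kappa I$. This settles the case $N=\emptyset$. Now $\Omega=\alpha_1\setminus\alpha$ is a random $\rho$-subset of $\alpha_1$, with $\rho=1-w/w_1$.

*One vector at a time.* For each $j\ge1$, and each set of at most $j$ coordinates outside $\alpha_1$, take a 1-net of the ball of radius $\sqrt\gamma$ on those coordinates. There are at most $K^{Cj}$ net points $x$. For each, order the coordinates of $y=-G_{\alpha_1}^{-1}X_{\alpha_1}'Xx$ by decreasing magnitude.

Let $s_j=\lceil Cj\log K\rceil$ with $C$ large. By Chernoff and union bounds, with probability $1-O(1/K)$ the set $\Omega$ contains at least $\rho i/2$ of the first $i$ coordinates, for all $j$, all $x$, and all $s_j\le i\le|\alpha_1|$.

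Let $|N|=j$, and let $\Delta$ be supported on $\alpha\cup N$ with $\|\Delta\|_Q=1$, so that $\|\Delta\|\le\sqrt\gamma$. Choose $x$ within distance 1 of the part of $\Delta$ outside $\alpha_1$. Then $\|\Delta_{\alpha_1}-y\|\le\kappa^{-1/2}(1+\sqrt L)$. Since $\Delta$ vanishes on $\Omega\setminus N$, we get $\|y_{\Omega\setminus N}\|\le\Lambda$.

For $i\ge s_j$, the set $\Omega\setminus N$ contains at least $\rho i/4$ of the first $i$ coordinates. Integrating over the level sets of $y_k^2$, the squared norm of $y$ beyond its first $s_j$ coordinates is at most $(4/\rho)\|y_{\Omega\setminus N}\|^2$. Thus $\Delta$ is within distance $\Lambda$ of a vector with at most $s=s_j+j$ nonzero entries.

*A common support.* Let $\mathcal V$ be a subspace of $\mathbb R^{\alpha\cup N}$ of dimension $m\ge1$. Let $\Delta$ be standard normal on $\mathcal V$ for the norm $\|\cdot\|_Q$, and put $\sigma_k^2=E\Delta_k^2$. By the first part,

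$$\sum_k\min(\Delta_k^2,m/s)\le m+\Lambda\|\Delta\|_Q^2.$$

Taking expectations gives $\sum_k\min(\sigma_k^2,m/s)\le\Lambda m$. So, after removing at most $\Lambda s$ coordinates, the squared Euclidean norm has trace at most $\Lambda m$ on $\mathcal V$. It is therefore at most $2\Lambda\|\Delta\|_Q^2$ on a subspace of dimension at least $m/2$.

Start from $\mathcal V=\mathbb R^{\alpha\cup N}$ and repeat on the $Q$-orthogonal complement of this subspace. The process ends after $O(\log K)$ steps. Let $\Gamma(N)$ consist of $N$ and all removed coordinates. ∎

Call $\alpha$ *typical* if the conclusion of Lemma 2 holds and $P(\mathcal E^c\mid\alpha)\le1/K$. By Markov's inequality, $\alpha$ is typical with probability $1-O(1/K)$. A typical $\alpha$ has the following properties.

- **(P1)** $G_\alpha\succeq\kappa I$, $\|T\|\le\Lambda$, and $V\succeq I/(L+1)$. In Lemma 1 with $M=\kappa\gamma$, we have $\bar d\le1$.
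- **(P2)** A random $\eta$-subset $\Omega$ of $\alpha^c$ has $S_\Omega\succeq\kappa I$ with probability at least $1-1/K$.
- **(P3)** Every model $\alpha\cup\{j,k\}$ has variance inflation factors at most $v$, because it lies in $\alpha_2$ with conditional probability at least $p^2$. Hence $1/v\le\tau_k\le1$ and $c\le|T_{kk}|\le C$. For distinct $j,k\notin\alpha$, we have $|S_{jk}|\le(1-c)\sqrt{S_{jj}S_{kk}}$. Also $|U_{kj}|\le\sqrt{V_{kk}}\le C$.
- **(P4)** If $S_N\succeq\kappa I$, the conditional covariance of $t_\alpha$ given $t_N$ is at least $(\gamma-\Lambda)I\succeq(\gamma/2)I$.

### A.4. Removing a Core

The next lemma converts a property of random sets into a property of all sets, after removal of a *core* taken from a small family.

**LEMMA 3.** *Let $\mathcal P$ be a decreasing family of sets that contains a random $\eta$-set with probability at least $3/4$. Let $\mathcal V(J)$ be subspaces that increase with the set $J$ and have dimension at most $d_0+|J|$. Then there is a family $\mathcal J$ with*

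$$\sum_{J\in\mathcal J}\eta^{2|J|}\le2e^{4\eta d_0}$$

*such that every set $F$ is a disjoint union $J\cup F_0$, where $J\in\mathcal J$, $F_0\in\mathcal P$, and*

$$\|y_{F_0}\|^2\le C\eta(\log K)\|y\|^2\quad\text{for all }y\in\mathcal V(J). \tag{A.5}$$

**Proof.** Call an index $k$ *exposed* by $J$ if the projection of $e_k$ on $\mathcal V(J)$ has squared length above $\eta$. At most $(d_0+|J|)/\eta$ indices are exposed, and they stay exposed as $J$ grows.

Among sets $F_0$ of unexposed indices outside $J$, call *bad* those that violate (A.5) or lie outside $\mathcal P$. The bad sets form an increasing family. By (T2), a random $\eta$-subset is bad with probability below $1/2$. Let $\mathcal G(J)$ be the family supplied by (T1) with $q=2\eta^2$.

Given $F$, start from $J=\emptyset$ and repeat the following.

1. If some exposed index outside $J$ has not been examined, examine the first one, and add it to $J$ if it lies in $F$.
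2. Otherwise $F\setminus J$ has no exposed index. If it is not bad, stop. If it is bad, add to $J$ a member of $\mathcal G(J)$ that it contains.

Let $\mathcal J$ be the set of possible outputs. To bound its weight, consider a random run that makes no reference to $F$. In step 1 it adds the index with probability $q$. In step 2 it stops with probability $1/2$, adds $A\in\mathcal G(J)$ with probability $q^{|A|}$, and otherwise gives no output. It outputs each $J\in\mathcal J$ with probability at least

$$\tfrac12q^{|J|}(1-q)^{(d_0+|J|)/\eta}\ge\tfrac12\eta^{2|J|}e^{-4\eta d_0}.$$

These probabilities sum to at most one. ∎

Fix a typical $\alpha$. Join distinct indices $j$ and $k$ by an edge if $|T_{jk}|>\sqrt\eta$. Since $\|T\|\le\Lambda$, all degrees are at most $\Lambda/\eta$. Hence there are at most $K(\Lambda/\eta)^h$ connected sets of size $h$.

Let $H$ be $T$ with its diagonal and its edge entries set to zero. The edge entries in each row have absolute sum at most $\Lambda/\sqrt\eta$, so $\|H\|\le\Lambda/\sqrt\eta$. By (T3), a random $\eta$-set $\Omega$ has $\|H_\Omega\|\le\Lambda\sqrt\eta$ with probability at least $7/8$.

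**LEMMA 4.** *For typical $\alpha$ there is a family $\mathcal J$, not depending on $Y$, with $\sum_{J\in\mathcal J}\eta^{5|J|}\le4$ and the following property. Every $F$ is a disjoint union $J\cup F_0$, where $J\in\mathcal J$ and*

$$S_{F_0\setminus\alpha}\succeq\kappa I,\qquad \|H_{F_0}\|\le\Lambda\sqrt\eta,\qquad \|T_{F_0,J}W_J^{-1/2}\|\le\Lambda\sqrt\eta. \tag{A.6}$$

**Proof.** First apply Lemma 3 within $\alpha^c$. Take $\mathcal P=\{A:S_A\succeq\kappa I\}$, which is allowed by (P2), and let $\mathcal V(J)$ be spanned by the columns of $S$ in $J$. This splits $N=F\setminus\alpha$ as $J_1\cup N_0$.

The matrix $S_{\cdot,J_1}S_{J_1}^{-1}S_{J_1,\cdot}$ has range $\mathcal V(J_1)$ and norm at most $L+1$. By (A.5), its restriction to $N_0$ has norm at most $\kappa/2$. So the Schur complement of $Q_{\alpha\cup J_1}$ in $Q_{\alpha\cup N}$ is at least $(\kappa/2)I$. For $\Delta$ supported on $\alpha\cup N$, this gives $\|\Delta_{N_0}\|\le\Lambda\|\Delta\|_Q$.

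The rest of $\Delta$ is supported on $\alpha\cup J_1$ and has $Q$-norm at most $\Lambda\|\Delta\|_Q$. With $\Gamma=\Gamma(J_1)$, Lemma 2 gives

$$\|\Delta_{\Gamma^c}\|\le\Lambda\|\Delta\|_Q\quad\text{for all }\Delta\text{ supported on }\alpha\cup N. \tag{A.7}$$

Now apply Lemma 3 to all of $F$. Let $\mathcal P$ be defined by the first two conditions in (A.6). Let $\mathcal V(J)$ be spanned by $\{e_k:k\in\Gamma\}$ and the columns of $T$ in $J$. We obtain $F=J\cup F_0$. By (A.5), $F_0$ is disjoint from $\Gamma$, so $J_1\subset J$. The sets $J$ arising in this way satisfy

$$\sum_J\eta^{5|J|}\le\sum_{J_1}\eta^{3|J_1|}\cdot2e^{4\eta\Lambda|J_1|}\le4.$$

Finally, let $z$ be supported on $J$. The associated $\Delta$ is supported on $\alpha\cup N$, so (A.2) and (A.7) give $\|(Tz)_{\Gamma^c}\|^2\le\Lambda z'Wz$. The vector $(Tz)_{\Gamma^c}$, extended by zero, lies in $\mathcal V(J)$. Applying (A.5) to it proves the third condition. ∎

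### A.5. Proof of Theorem 2

Atypical models contribute $O(1)$ to the expectations, so we condition on a typical $\alpha$. Put $F^*=\{k:g_k>0\}$. We show that

$$E|\hat F\triangle F^*|\le r\gamma^{-c}. \tag{A.8}$$

*Step 1: Large cores and large connected sets lose.* By Lemma 1 and (P1), $Ee^{g(F)/4}\le\gamma^{1/4-c_0|F|}$ with $c_0=p/13$. The sum of $\eta^{5|F|}$ over $\mathcal J$ and all nonempty connected sets is at most $K+4$. Take $5a\le3c_0/4$. By Markov's inequality and a union bound, with probability $1-O(1/K)$,

$$g(F)\le C\ell-c_0\ell|F|\quad\text{for all }F\in\mathcal J\text{ and all connected }F. \tag{A.9}$$

With probability $1-O(1/K)$, we also have $\chi_N\le C\ell|N|$ for all $N\subset\alpha^c$. We work on the intersection of these events, whose complement again contributes $O(1)$.

One column changes $\log\det\Sigma$ by at most $\log(1+\gamma)$. Hence (A.4) gives, for every $F$,

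$$e(F)+|F|\le2\{C\ell|F|-g(F)\}. \tag{A.10}$$

By (A.9), there is a constant $h_0$, not depending on $a$, such that $g(F)\le-|F|$ for all connected $F$ of size above $h_0$.

*Step 2: The gain is nearly additive.* Split $F$ as in Lemma 4. Its *pieces* are $J$ and the connected components of $F_0$.

By (A.3) and block inversion, $g(F)-g(J)$ is the expression (A.3) for $F_0$, with $T_{F_0}$ and $t_{F_0}$ replaced by

$$T_{F_0}-T_{F_0,J}T_J^{-1}T_{J,F_0}\qquad\text{and}\qquad t_{F_0}-T_{F_0,J}T_J^{-1}t_J.$$

By (A.1) and (A.6), the new matrix is within $\Lambda\sqrt\eta$ of the direct sum of the $T_P$ over the components $P$. That direct sum has an inverse of norm at most $\Lambda$. The new vector is within $\Lambda\sqrt{\eta\,e(J)}$ of $t_{F_0}$. Writing $s$ for the sum of the gains of the pieces, we obtain

$$|g(F)-s|\le\Lambda\sqrt\eta\,\{\|t_{F_0}\|^2+e(J)+|F_0|\}.$$

Each component has $W_P\succeq\kappa I$, so $\|t_P\|^2\le\Lambda e(P)$. By (A.10), the right side is at most $\Lambda\sqrt\eta\,(C\ell|F|-s)$. With $\nu=\eta^{1/4}$, it follows that

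$$s\ge g(F)-\nu|F|\quad\text{whenever }g(F)\ge0. \tag{A.11}$$

*Step 3: Small components rarely compete.* Call a connected set $P=N\cup B$ *competitive* if $2\le|P|\le h_0$, $S_N\succeq\kappa I$, and

$$g(P)>\sum_{k\in P}(g_k)_+-|P|.$$

For such a set, (A.10) gives $\|t_P\|^2\le\Lambda$. Equations (A.3) and (A.4) give $\chi_N\ge(|N|-|B|)\ell-C\log\ell$. By (P4), these two events occur together with probability at most

$$\Lambda\gamma^{-(|N|-|B|)_+/2}\,\gamma^{-|B|/2}=\Lambda\gamma^{-\max(|N|,|B|)/2}.$$

This is at most $\Lambda/\gamma$ unless $N=\{j\}$ and $B=\{k\}$.

In that case, (P3) and inversion of the $2\times2$ matrix $T_P$ give $g(P)\le Ct_j^2-ct_k^2+C$. On the other hand, $g_k\ge\ell-Ct_k^2-C$. So a competitive pair has $t_j^2\ge c\ell$, as well as $t_k^2\le\Lambda$. By (P4), this has probability at most $\gamma^{-1/2-c}$.

For small $a$, the number $Z_1$ of competitive sets therefore satisfies

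$$EZ_1\le Kh_0(\Lambda/\eta)^{h_0}\gamma^{-1/2-c}\le r\gamma^{-c/2}.$$

*Step 4: The oracle's gain is nearly attained.* If $k\in F^*\cap\alpha$, then $t_k^2\le C\ell$. If $k\in F^*\setminus\alpha$, then $t_k^2/S_{kk}\ge\ell-C$. The covariance of $t_\alpha$ is at least $(\gamma/2)I$, and that of $t_{\alpha^c}$ is at most $LI$. Considering the larger of $J\cap\alpha$ and $J\setminus\alpha$, we get $P(J\subset F^*)\le\gamma^{-c|J|}$ for every $J$. For small $a$, the core $J^*$ of $F^*$ therefore has

$$E|J^*|\le\sum_{J\in\mathcal J}|J|\gamma^{-c|J|}\le4.$$

Any given pair of indices lies in $F^*$ with probability at most $\gamma^{-1/2-c}$. If the pair meets $\alpha$, this follows from (P4). Otherwise (P3) shows that the event forces $\chi_N\ge(1+c)\ell$ for that pair. So the number $Z_2$ of edges inside $F^*$ has $EZ_2\le r\gamma^{-c}$ for small $a$.

Let $I^*$ be the set of isolated points of $F^*\setminus J^*$. By (A.6), $T_{I^*}$ is within $\Lambda\sqrt\eta$ of its diagonal. On $F^*$, both $t_k^2$ and $g_k$ are at most $C\ell$. Thus (A.3) gives

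$$g(\hat F)\ge g(I^*)\ge\sum_{k=1}^K(g_k)_+-\nu|F^*|-C\ell(|J^*|+Z_2). \tag{A.12}$$

*Step 5: Comparison.* Split $\hat F=J\cup F_0$, and let $\hat I$ be the set of isolated points of $F_0$. By Steps 1 and 3, the sum of the gains of the pieces is at most

$$\sum_{k\in\hat I}g_k+\sum_{k\in\hat F\setminus\hat I}\{(g_k)_+-1\}+C\ell(1+Z_1).$$

Combine this with (A.11) and (A.12). With $Z=1+|J^*|+Z_1+Z_2$, we get

$$\sum_{k\in\hat I}(g_k)_-+\sum_{k\notin\hat F}(g_k)_++|\hat F\setminus\hat I|\le\nu(|F^*|+|\hat F|)+C\ell Z.$$

Every $k\in\hat F\triangle F^*$ contributes at least $\min(|g_k|,1)$ to the left side. Since $|\hat F|\le|F^*|+|\hat F\triangle F^*|$,

$$|\hat F\triangle F^*|\le2\,\#\{k:|g_k|\le\sqrt\nu\}+4\sqrt\nu\,|F^*|+C\ell\nu^{-1/2}Z. \tag{A.13}$$

The normal law of $\xi_k$ gives $E|F^*|\le\Lambda r$ and

$$P(|g_k|\le x)\le Cx\gamma^{-1/2}\qquad(0<x\le1). \tag{A.14}$$

By (A3), $r$ is at least a positive power of $\gamma$. Hence $EZ\le r\gamma^{-c}$, with $c$ not depending on $a$. Taking expectations in (A.13) with $a$ small proves (A.8).

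*Step 6: Conclusion.* Take $\lambda=\log\{(1-w)/w\}+\log\{u/(1-u)\}$. Then $\alpha\triangle F^*=\alpha_u^*$ almost surely. For $u=1/2$, (A.8) is the first assertion of the theorem.

For general $u$, (A.8) says that a minimizer of (2), which is a function of $Y$, is within expected distance $r\gamma^{-c}$ of $\alpha_u^*$. Any selector $\tilde\alpha$ has weighted risk

$$E\{u|\tilde\alpha\setminus\alpha|+(1-u)|\alpha\setminus\tilde\alpha|\}=\text{constant}+E\sum_{k\in\tilde\alpha\triangle\alpha_u^*}|p_k-u|.$$

This risk is minimized by $\hat\alpha_u$. For $\hat\alpha_u$, the last term is therefore at most $r\gamma^{-c}$. Now $|g_k|/2$ is the distance between the log odds of $p_k$ and of $u$. Treating the indices with $|p_k-u|\le\gamma^{-c/2}$ by (A.14), we obtain $E|\hat\alpha_u\triangle\alpha_u^*|\le Cr\gamma^{-c/2}+O(1)$. Decreasing $c$ completes the proof. ∎

### A.6. Proof of Theorem 3

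We always have $(1+\gamma L)^{-1}\le\tau_k\le1$. By (P3), $\tau_k\ge1/v$ with probability $1-O(1/K)$. Since $\sqrt\gamma=o(K)$, the exceptional event is negligible both in $A_K$ and in the error counts, and $A_K$ is of order $K$.

Condition on $\alpha\setminus k$, and write $c^*=c^*(\gamma\tau_k,w)$. Uniformly for $\tau_k\in[1/v,1]$, the two error probabilities of rule (3) are

$$wP\{(1+\gamma\tau_k)\chi_1^2\le c^*\}\sim w\sqrt{\frac{2\ell}{\pi\gamma\tau_k}},$$

$$(1-w)P\{\chi_1^2>c^*\}\sim(1-w)\sqrt{\frac{2}{\pi c^*}}\,e^{-c^*/2}\sim w\sqrt{\frac{2}{\pi\gamma\tau_k\ell}}.$$

Sum over $k$, and apply Theorem 2, whose error term is $o(r/\sqrt\ell)$. ∎

## APPENDIX B: Tight Frames

**Proof of Theorem 4.** Part (ii) follows from Theorem 1, because $D(w,1/\gamma)\ge wK-n$.

For part (i), condition (A1) is immediate. Fix $w<w_2<w_3<\delta$. Project out the columns one at a time in uniformly random order, for at most $w_3K$ steps. After $t$ steps, let $P$ be $n/K$ times the Gram matrix of the residuals of the remaining $K_t=K-t$ columns.

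Initially $P$ is a projection of rank $n$. Removing column $k$ replaces $P_{ij}$ by $P_{ij}-P_{ik}P_{kj}/P_{kk}$. As long as the pivots are positive, $P$ is therefore a projection of rank $n-t$. Its mean diagonal entry is $s=(n-t)/K_t\ge c$.

Put $d_j=P_{jj}-s$. For a large even integer $m\ge6$, on which constants may now depend, define

$$\Psi=\sum_{i\ne j}P_{ij}^m+\sum_jd_j^{m-2}.$$

Stop the process if $\Psi>1/K$. Until then, all $d_j$ are uniformly $o(1)$, and $1/P_{kk}=1/s+O(|d_k|)$. We bound the change in $\Psi$, summed over the $K_t$ choices of $k$. Indices in the sums below are distinct. We use $\sum_kP_{jk}^2\le1$ and, for even $h$,

$$(x+y)^h\le x^h+hx^{h-1}y+C(x^{h-2}y^2+y^h).$$

*Off-diagonal terms.* Here $y=-P_{ik}P_{kj}/P_{kk}$. Since $\sum_kP_{ik}P_{kj}=P_{ij}(1-P_{ii}-P_{jj})$, the linear terms total at most

$$C\Psi+C\sum_{i,j,k}|P_{ij}|^{m-1}|d_k|\,|P_{ik}P_{kj}|.$$

This is at most $C\Psi$, because

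$$|P_{ij}|^{m-1}|d_k|\le P_{ij}^m+P_{ij}^2d_k^{m-2},\qquad \sum_k|P_{ik}P_{kj}|\le1,\qquad \sum_{i,j}P_{ij}^2|P_{ik}P_{kj}|\le1.$$

The higher-order terms also total at most $C\Psi$, since $P_{ij}^{m-2}P_{ik}^2P_{kj}^2\le(P_{ij}^m+P_{kj}^m)P_{ik}^2$ and $\sum_{i,j,k}P_{ik}^mP_{kj}^m\le\Psi$.

*Diagonal terms.* The increment of $d_j$ is $y=(1-s)/(K_t-1)-P_{jk}^2/P_{kk}$. Since $\sum_kP_{jk}^2=P_{jj}(1-P_{jj})$, its sum over $k$ is $O(|d_j|+\sum_kP_{jk}^2|d_k|)$. So the linear terms total at most $C\Psi$. For the higher-order terms, use

$$d_j^{m-4}P_{jk}^4\le P_{jk}^2d_j^{m-2}+P_{jk}^m,\qquad d_j^{m-4}/K\le d_j^{m-2}+K^{1-m/2}.$$

These terms total at most $C(\Psi+K^{2-m/2})$.

The stopped process thus satisfies

$$E\Psi_{t+1}\le(1+C/K)E\Psi_t+CK^{1-m/2},\qquad \Psi_0\le K^{1-b(m-2)}.$$

For large $m$ its final expectation is at most $K^{-5}$, so it stops early with probability at most $K^{-4}$.

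Fix $k$. Conditioning on $k$ not being among the first $t$ columns increases this probability by at most a constant factor. Now let $A$ be a random $\rho$-set, with $\rho\in\{w,w_2\}$. Given its size, $A\setminus k$ is uniformly distributed. By binomial concentration and a union bound over $k$, with probability $1-O(K^{-3})$,

$$\operatorname{dist}^2(x_k,\operatorname{span}X_{A\setminus k})=\frac{\delta-\rho}{\delta(1-\rho)}+o(1)\quad\text{for all }k.$$

For $k\in A$, the left side is the reciprocal of a variance inflation factor. Taking $\rho=w_2$ proves (A2).

For $\rho=w$, note that

$$\tau_k=\min_z\{\|x_k-X_{\alpha\setminus k}z\|^2+\|z\|^2/\gamma\}.$$

When $G_\alpha\succeq\kappa I$, this exceeds the squared distance by at most $1/(\kappa\gamma)$. Hence $A_K\sim K\{\delta(1-w)/(\delta-w)\}^{1/2}$, and Theorem 3 gives the stated risk. ∎
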